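\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ST}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\frac{1}{|\RR|}\sum_{x\in\RR}}
\DeclareMathOperator{\pa}{pa}

\begin{document}
\title[A quantitative characterization of decomposable models]{A quantitative characterization of decomposable context-specific models}
\author{Claude}
\date{Autonomous unpublished manuscript}

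\begin{abstract}
Duarte and Solus showed that a DAG is perfect exactly when its staged tree is balanced. We strengthen this equivalence to a sharp dimension inequality and extend it to context-specific models. A CStree has a local DAG at each outcome. Embedding its model in any balanced staged tree model costs at least as many extra parameters as it costs, on average, to triangulate the local DAGs. It follows that the smallest balanced model containing a DAG model has exactly the dimension of the smallest decomposable one. We also show that a CStree is balanced if and only if all its local DAGs are perfect. For undirected graphical models the bound holds for all staged trees, and every tree attaining it is balanced.
\end{abstract}

\maketitle

\section{Introduction}

A discrete graphical model is decomposable when it can be defined by a chordal graph, or equivalently by a perfect directed acyclic graph (DAG) \cite{L96}. Exact inference in other graphical models usually begins by embedding them in a decomposable model, at the price of extra parameters \cite{KF09}. Staged trees \cite{SA08} define a much larger class of models, in which the balanced trees single out the toric ones \cite{DG20,GMN22}. Duarte and Solus \cite[Theorem 3.1]{DS23} connected the two settings by proving that a DAG is perfect if and only if its staged tree is balanced. Alexandr, Duarte and Vill \cite{ADV22} studied the same question for CStrees \cite{DS21}, a class of staged trees encoding context-specific independence. They proved that a CStree is balanced if its minimal context DAGs are perfect, and that the converse holds for three variables but fails for four \cite[Theorems 4.5 and 3.2, Example 3.6]{ADV22}.

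Our main result, Theorem~\ref{thm:main}, characterizes balanced CStrees by perfect DAGs for any number of variables. It also measures how far the remaining CStrees are from being balanced, by bounding the dimension of every balanced staged tree model that contains the given model. The larger tree is arbitrary: it may change the order of the variables between branches, or branch on events involving several variables at once. For every DAG and all state space sizes the bound is exact, and it is attained by a decomposable model. The theorem of Duarte and Solus is the case of a DAG with no extra parameters. The bound comes from Theorem~\ref{thm:loglinear}, on staged trees containing a log-linear model. There the tree is not assumed to be balanced, and this property is instead a consequence of equality.

The counting in the proof is modelled on lower bounds for monotone circuits. Jerrum and Snir \cite{JS82} share the cost of a gate among the monomials that use it. Komarath, Pandey and Rahul \cite{KPR20} extract a tree decomposition from each monomial, and so determine the complexity of homomorphism polynomials of a fixed graph up to a constant factor. An arbitrary staged tree has no product gates to follow. We obtain exact bounds for it from a $\chi^2$ potential and Bessel's inequality.

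\section{Staged trees and local DAGs}

Let $X_1,\ldots,X_p$ have state spaces $[d_1],\ldots,[d_p]$, where all $d_i\geq2$. For $U\subseteq[p]$ put $\RR_U=\prod_{i\in U}[d_i]$ and $d_U=|\RR_U|$, so that $d_\emptyset=1$. Write $\RR=\RR_{[p]}$. All distributions are strictly positive.

\begin{definition}
A \emph{staged tree} $\TT$ on $\RR$ is a rooted tree with leaf set $\RR$ and labeled edges such that
\begin{enumerate}
\item every inner vertex has at least two outgoing edges, and these have distinct labels, and
\item the sets of outgoing labels of two inner vertices are equal or disjoint.
\end{enumerate}
The inner vertices with a given label set form a \emph{stage} $s$, and $\kappa_s$ is its number of labels. Give each label $\ell$ a value $\alpha_\ell>0$ so that the values in each stage sum to one, and let $f(x)$ be the product of the values on the path from the root to $x$. The model $\MM(\TT)$ is the set of all such $f$.
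\end{definition}

Let $A_v\subseteq\RR$ be the set of leaves at or below the vertex $v$, and put $E_s=\bigcup_{v\in s}A_v$. A distribution $f$ lies in $\MM(\TT)$ exactly when the ratio $f(A_w)/f(A_v)$ depends only on the label $\ell$ of the edge $v\to w$. This ratio then equals $\alpha_\ell$. Hence $\MM(\TT)$ is cut out of the open simplex by polynomial equations, and its Zariski closure is irreducible of dimension
\begin{equation}\label{eq:dim}
\dim\MM(\TT)=\sum_s(\kappa_s-1).
\end{equation}

\subsection{DAG models and triangulations}
For a DAG $\GG$ on $[p]$, the model $\MM(\GG)$ consists of the distributions with $f(x)=\prod_kf(x_k\mid x_{\pa(k)})$. Its dimension is
\[
\dim\GG:=\sum_{k=1}^p(d_k-1)\,d_{\pa(k)}.
\]
The \emph{moral graph} $\GG^m$ is the undirected graph obtained by making each set $\{k\}\cup\pa(k)$ complete. The DAG is \emph{perfect} if every parent set is already complete. For an undirected graph $\HH$, the model $\MM(\HH)$ consists of the distributions that are products of functions of complete sets of $\HH$. We use the standard fact that a perfect DAG and its skeleton have the same model \cite[Theorem 3.9, Proposition 3.28]{L96}.

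\begin{definition}
A \emph{triangulation} of a graph $\HH$ on $[p]$ is a perfect DAG $\PP$ on $[p]$ whose skeleton contains $\HH$. Let $\tau(\HH)$ be the least value of $\dim\PP$, and call the triangulations attaining it \emph{optimal}. The \emph{defect} of a DAG $\GG$ is $\delta(\GG)=\tau(\GG^m)-\dim\GG$.
\end{definition}

\begin{lemma}\label{lem:defect}
We have $\delta(\GG)\geq0$, with equality if and only if $\GG$ is perfect.
\end{lemma}

\begin{proof}
Let $\mathcal F(\GG)$ be the family of sets $U$ such that $k\in U\subseteq\{k\}\cup\pa(k)$ for some $k$. By acyclicity, $U$ determines $k$. Expanding each $d_j$ as $(d_j-1)+1$ gives
\begin{equation}\label{eq:faces}
\dim\GG=\sum_{U\in\mathcal F(\GG)}\prod_{i\in U}(d_i-1).
\end{equation}
If $\PP$ is perfect, then $\mathcal F(\PP)$ consists of all its nonempty complete sets. So $\mathcal F(\GG)\subseteq\mathcal F(\PP)$ for every triangulation $\PP$ of $\GG^m$. If $\GG$ is not perfect, a pair of nonadjacent parents of one node makes this inclusion strict. If $\GG$ is perfect, we may take $\PP=\GG$.
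\end{proof}

\subsection{Local DAGs of CStrees}
A \emph{context} is a set $c=\{x\in\RR:x_D=a\}$ with $D\subseteq[p]$ and $a\in\RR_D$. It determines its set of variables $D=D(c)$.

\begin{definition}
A staged tree $\ST$ on $\RR$ is a \emph{CStree} if every stage $s$ has the following properties:
\begin{enumerate}
\item There is a variable $k=k(s)$, which $s$ is said to \emph{read}, such that the labels of $s$ are indexed by $a\in[d_k]$ and the edge $v\to w$ with index $a$ satisfies $A_w=A_v\cap\{x_k=a\}$ for all $v\in s$.
\item The set $E_s$ is a context.
\end{enumerate}
\end{definition}

Every path from the root to a leaf reads each variable once. In \cite{DS21,ADV22} all paths use the same order, which we do not require. For fixed $k$, the contexts $E_s$ with $k(s)=k$ partition $\RR$. The \emph{local DAG} $\GG_x$ at $x\in\RR$ is defined by
\[
\pa_{\GG_x}(k)=D(E_s),\qquad\text{where } k(s)=k \text{ and } x\in E_s.
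\]
This is the idea of a context-specific graph \cite{BFGK96,PNKC15}, applied to a full outcome. Since $A_v\subseteq E_s$ for $v\in s$, the path to $x$ reads the parents of $k$ before $k$. Thus $\GG_x$ is acyclic. From $|E_s|\,d_{D(E_s)}=|\RR|$ and \eqref{eq:dim} we get
\begin{equation}\label{eq:csdim}
\dim\MM(\ST)=\avg\dim\GG_x.
\end{equation}

Let $\pi$ be a linear extension of a DAG $\GG$. The staged tree $\TT^\pi_\GG$ of \cite{DS23} is the CStree that reads the variables in the order $\pi$ and has one stage reading $k$ for each value of $x_{\pa(k)}$. Its model is $\MM(\GG)$, and all its local DAGs equal $\GG$.

\begin{example}\label{ex:small}
Read three binary variables in the order $1,2,3$. Use one stage for $X_2$, and three stages for $X_3$, with contexts $\{x_1=1\}$, $\{x_1=2,x_2=1\}$ and $\{x_1=x_2=2\}$. When $x_1=1$, the local DAG has the single edge $1\to3$, dimension $4$ and defect $0$. When $x_1=2$, it is $1\to3\leftarrow2$, with dimension $6$ and defect $1$. The model has dimension $5$.
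\end{example}

\section{Balanced Models}

For a vertex $v$ of a staged tree, let $t(v)$ be the sum, over all paths from $v$ to a leaf, of the product of the labels on the path. Here the labels are independent indeterminates. We list the children of the vertices $v$ of a stage as $v_1,\ldots,v_\kappa$, following one fixed order of its labels.

\begin{definition}[\cite{DG20}]
A staged tree is \emph{balanced} if $t(v_i)t(w_j)=t(v_j)t(w_i)$ for all $v,w$ in a common stage and all $i,j$.
\end{definition}

Our main theorem compares a CStree with all balanced staged trees on the same outcome space.

\begin{theorem}\label{thm:main}
Let $\ST$ be a CStree on $\RR$ with local DAGs $\GG_x$.
\begin{enumerate}[(a)]
\item Every balanced staged tree $\TT$ on $\RR$ with $\MM(\ST)\subseteq\MM(\TT)$ satisfies
\[
\dim\MM(\TT)-\dim\MM(\ST)\ \geq\ \avg\delta(\GG_x).
\]
\item The bound is attained for every DAG $\GG$. That is, the least dimension of a balanced staged tree model containing $\MM(\GG)$ is $\tau(\GG^m)$.
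\item The following are equivalent:
\begin{enumerate}[(1)]
\item every local DAG $\GG_x$ is perfect,
\item $\ST$ is balanced, and
\item $\MM(\ST)$ is the model of some balanced staged tree on $\RR$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Taking $\ST=\TT^\pi_\GG$ in (c) recovers \cite[Theorem 3.1]{DS23}, which is not used in our proof. The equivalence of (2) and (3) also follows from the toric characterization of balanced trees in \cite{DG20}; see \cite[Theorem 2.4]{GMN22}.

Part (a) rests on a statement about context-specific interaction models \cite{H04}. Let $\CC$ be a set of contexts containing every one-variable context $\{x_i=a\}$. Take an indeterminate $\phi_c$ for each $c\in\CC$, and put
\[
m_x=\prod_{c\in\CC:\ x\in c}\phi_c.
\]
The log-linear model $\MM(\CC)$ consists of the distributions proportional to $(m_x)_{x\in\RR}$ for positive values of the $\phi_c$. Let $\HH_x$ be the graph on $[p]$ in which distinct $i,j$ are adjacent if $i,j\in D(c)$ for some $c\in\CC$ containing $x$.

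\begin{theorem}\label{thm:loglinear}
Every staged tree $\TT$ on $\RR$, balanced or not, with $\MM(\CC)\subseteq\MM(\TT)$ satisfies
\[
\dim\MM(\TT)\ \geq\ \avg\tau(\HH_x).
\]
If equality holds, then $\TT$ is balanced.
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:loglinear}}
We need four lemmas. In the first two, $\TT$ is a staged tree with $\MM(\CC)\subseteq\MM(\TT)$.

Call $i\in[p]$ \emph{free} at a vertex $v$ if $x_i$ is not constant on $A_v$, and let $F_v$ be the set of free variables. Put $\HH_v=\bigcup_{x\in A_v}\HH_x$. The \emph{blocks} of $v$ are the vertex sets of the connected components of the subgraph of $\HH_v$ induced on $F_v$. The \emph{boundary} $\partial_vK$ of a block $K$ is the set of its neighbors in $\HH_v$ outside $K$. No element of $\partial_vK$ is free at $v$.

If $w$ is a child of $v$, then $F_w\subseteq F_v$ and $\HH_w\subseteq\HH_v$. So each block $K'$ of $w$ lies in a block $K$ of $v$, and
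\begin{equation}\label{eq:boundary}
\partial_wK'\subseteq\partial_vK\cup(K\setminus F_w).
\end{equation}

The first lemma says that a stage acts on a union of blocks and fixes the values on their boundaries.

\begin{lemma}\label{lem:stage}
For each stage $s$ there are a partition $[p]=B\sqcup N\sqcup O$, a point $b\in\RR_N$, disjoint nonempty sets $Y_1,\ldots,Y_{\kappa_s}\subseteq\RR_B$ and a set $\CC_s\subseteq\CC$ with the following properties for all $v\in s$:
\begin{enumerate}[(i)]
\item $A_{v_j}=Y_j\times\{b\}\times W_v$, where the sets $W_v\subseteq\RR_O$, $v\in s$, are pairwise disjoint.
\item $\CC_s$ is the set of $c\in\CC$ that meet $A_v$ and have $D(c)\cap B\neq\emptyset$. Each of them satisfies $D(c)\subseteq B\cup N$.
\item $B$ is a union of blocks of $v$, and $N$ is the union of their boundaries.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_u=\sum_{x\in A_u}m_x$ for each vertex $u$. Since $\MM(\CC)\subseteq\MM(\TT)$, the rational function $Z_{v_j}/Z_v$ is the same for all $v\in s$. By unique factorization,
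\[
Z_{v_j}=Q_j\,g_v,
\]
where the polynomials $Q_1,\ldots,Q_{\kappa_s}$ have no common factor and do not depend on $v$. Thus $g_v$ is a greatest common divisor of the $Z_{v_j}$.

The monomials $m_x$ are squarefree, so $Q_j$ and $g_v$ share no indeterminate. The monomials of $Z_{v_j}$ are therefore exactly the products of a monomial of $Q_j$ and a monomial of $g_v$. Write $\phi_{i,a}$ for the indeterminate of $\{x_i=a\}$. For each $i$, the polynomial $Z_{v_j}$ is homogeneous of degree one in $\phi_{i,1},\ldots,\phi_{i,d_i}$. So its two factors are homogeneous in these indeterminates, one of degree one and the other of degree zero. Let $B$ be the set of $i$ for which $g_v$ has degree zero. It can be read from $Q_1$, so it does not depend on $v$.

The indeterminates $\phi_{i,a}$ dividing $m_x$ determine $x$. Hence the monomials of $Q_j$ can be written $q_y$, with $y$ in a set $Y_j\subseteq\RR_B$, and those of $g_v$ can be written $r_z$, with $z$ in a set $A'_v\subseteq\RR_{[p]\setminus B}$, so that
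\[
A_{v_j}=Y_j\times A'_v\qquad\text{and}\qquad m_{(y,z)}=q_yr_z.
\]
The $Y_j$ are disjoint because the $A_{v_j}$ are. Let $Y$ be their union. No indeterminate divides all $q_y$ with $y\in Y$. In particular, no coordinate in $B$ is constant on $Y$, so $B\subseteq F_v$.

Suppose that $c\in\CC$ contains a point $(y,z)\in A_v$. Then $\phi_c$ divides exactly one of $r_z$ and $q_y$.
\begin{itemize}
\item If it divides $r_z$, then $Y\times\{z\}\subseteq c$. Hence $D(c)\cap B=\emptyset$.
\item If it divides $q_y$, then $\{y\}\times A'_v\subseteq c$. Hence the variables in $D(c)\setminus B$ are constant on $A_v$, with the values prescribed by $c$. Moreover $D(c)\cap B\neq\emptyset$. Otherwise $Y\times\{z\}\subseteq c$, and $\phi_c$ would divide $q_{y'}$ for all $y'\in Y$.
\end{itemize}
Let $\CC_s$ be the set of $c$ such that $\phi_c$ occurs in some $Q_j$, and let $N=\bigcup_{c\in\CC_s}D(c)\setminus B$. The two cases prove (ii). They also show that $x_N$ takes a single value $b$ on $A_v$, which is determined by $\CC_s$. So $A'_v=\{b\}\times W_v$ for some $W_v$. The neighbors of $B$ in $\HH_v$ outside $B$ form the set $N$, and they are not free. This proves (iii).

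Finally, suppose that $W_v\cap W_w\neq\emptyset$ for distinct $v,w\in s$. Then $A_v$ meets $A_w$, so one of the two vertices, say $w$, lies below the other. Thus $A_w\subseteq A_{v_j}$ for some $j$, and $Y\subseteq Y_j$. This is impossible, as $\kappa_s\geq2$.
\end{proof}

The order in which the variables cease to be free along a path gives a triangulation. To record its dimension, put
\[
\gamma(w)=\sum_{K\text{ block of }v}d_{\partial_vK}\,(d_{K\setminus F_w}-1)
\]
for each edge $v\to w$ of $\TT$.

\begin{lemma}\label{lem:path}
For each $x\in\RR$ there is a triangulation $\PP_x$ of $\HH_x$ whose dimension is the sum of $\gamma(w)$ over the edges $v\to w$ of the path to $x$. If $v$ lies on this path and $K$ is a block of $v$, then all neighbors of $K$ in $\PP_x$ lie in $K\cup\partial_vK$.
\end{lemma}

\begin{proof}
Each $j\in[p]$ lies in $K\setminus F_w$ for exactly one edge $v\to w$ of the path and one block $K$ of $v$. Define
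\[
\pa_{\PP_x}(j)=\partial_vK\cup\{i\in K\setminus F_w:i<j\}.
\]
Order the variables by the step at which they cease to be free, and break ties by the natural order. Parents precede their children, so $\PP_x$ is a DAG. The terms of $\dim\PP_x$ with $j\in K\setminus F_w$ telescope to $d_{\partial_vK}(d_{K\setminus F_w}-1)$. This gives the dimension.

If $\partial_vK$ is complete in $\PP_x$, then so is $\partial_vK\cup(K\setminus F_w)$, by construction. The boundaries at the root are empty. By \eqref{eq:boundary} and induction along the path, all these sets are complete. Hence $\PP_x$ is perfect.

Let $i$ precede $j$ and be adjacent to it in $\HH_x$, and take $v,w,K$ as in the definition of $\pa_{\PP_x}(j)$. As $\HH_x\subseteq\HH_v$, we have $i\in K\cup\partial_vK$. If $i\in K$, then $i\in K\setminus F_w$ and $i<j$, because $i$ precedes $j$. In both cases $i$ is a parent of $j$. So $\PP_x$ triangulates $\HH_x$.

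Now let $K$ be any block of any vertex $v$ on the path. By repeated use of \eqref{eq:boundary}, the parents of each $j\in K$ lie in $K\cup\partial_vK$. A child of $j$ comes later in the order, so it lies in some block $K'$ of $v$, and then $j\in K'\cup\partial_vK'$. Since $j$ is free at $v$, this forces $K'=K$.
\end{proof}

A tree can reveal a variable gradually, over many steps. We measure its progress by a $\chi^2$ divergence. For a nonempty set $A\subseteq\RR_U$ and $K\subseteq U$, let $\mu_{A,K}$ be the distribution of $x_K$ when $x$ is uniform on $A$; this distribution may have zeros. Put
\[
\chi_K(A)=d_K\sum_{y\in\RR_K}\mu_{A,K}(y)^2-1\ \geq\ 0.
\]
Given disjoint sets $K_1,\ldots,K_n$, call a function \emph{additive} if it is a constant plus a sum of functions each depending on a single $x_{K_l}$.

\begin{lemma}\label{lem:chi}\leavevmode
\begin{enumerate}[(a)]
\item Let $K=J\sqcup K_1\sqcup\cdots\sqcup K_n$, where $x_J$ is constant on $A$. Then
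\[
d_J-1+d_J\sum_l\chi_{K_l}(A)\leq\chi_K(A).
\]
If equality holds, then $\mu_{A,K\setminus J}$ is additive on $\RR_{K\setminus J}$.
\item Let $B=K_1\sqcup\cdots\sqcup K_n$, and let $Y=Y_1\sqcup\cdots\sqcup Y_\kappa\subseteq\RR_B$ with all $Y_j$ nonempty. The numbers
\[
\Delta_{K_l}=\sum_j|Y_j|\,\chi_{K_l}(Y_j)-|Y|\,\chi_{K_l}(Y)
\]
are nonnegative, and $\sum_l\Delta_{K_l}\leq(\kappa-1)d_B$. If equality holds, then the restriction of each indicator $\one_{Y_j}$ to $Y$ is additive.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the real functions on $\RR_U$ the inner product of the uniform probability measure. Let $\Pi_K$ be the orthogonal projection onto the functions of $x_K$ with mean zero. The images of the $\Pi_{K_l}$ are mutually orthogonal, because the $K_l$ are disjoint. If $\rho=d_U\,\mu_{A,U}$, then $\Pi_K\rho=d_K\,\mu_{A,K}-1$. Hence $\chi_K(A)=\|\Pi_K\rho\|^2$.

(a) Take $U=K\setminus J$. We have $1+\chi_K(A)=d_J(1+\chi_U(A))$. Bessel's inequality gives $\chi_U(A)=\|\rho-1\|^2\geq\sum_l\|\Pi_{K_l}\rho\|^2$, with equality only if $\rho$ is additive.

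(b) Take $U=B$. For nonempty $A\subseteq\RR_B$, the function $u_A=(d_B/|A|)^{1/2}\one_A$ is a unit vector, and $|A|\chi_K(A)=d_B\|\Pi_Ku_A\|^2$. The $u_{Y_j}$ form an orthonormal basis of a space containing $u_Y$. Choose a second orthonormal basis $u_Y,e_1,\ldots,e_{\kappa-1}$ of this space. The sum of $\|\Pi_Ku\|^2$ over an orthonormal basis does not depend on the basis. Therefore
\[
\Delta_{K_l}=d_B\sum_{i=1}^{\kappa-1}\|\Pi_{K_l}e_i\|^2.
\]
Bessel's inequality gives $\sum_l\|\Pi_{K_l}e_i\|^2\leq1$, which proves the bound. If equality holds, every $e_i$ is additive. So is $\one_{Y_j}-(|Y_j|/|Y|)\one_Y$, which lies in their span.
\end{proof}

The last lemma is a sufficient condition for a staged tree to be balanced.

\begin{lemma}\label{lem:pending}
Suppose that each vertex $v$ and each label $\ell$ of a staged tree are assigned sets of stages $\Sigma(v)$ and $\Sigma(\ell)$, with $\Sigma(v)=\emptyset$ for leaves. Suppose also that for each stage $s$, each $v\in s$ and each edge $v\to w$ with label $\ell$,
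\[
s\in\Sigma(v)\qquad\text{and}\qquad\Sigma(w)=(\Sigma(v)\setminus\{s\})\sqcup\Sigma(\ell).
\]
Then the tree is balanced.
\end{lemma}

\begin{proof}
Let $\ell$ be a label of $s$, and let $s'\in\Sigma(\ell)$. Since $s'$ must be removed before a leaf is reached, every vertex of $s$ has a vertex of $s'$ strictly below it. So the least height of a vertex is smaller in $s'$ than in $s$. We can therefore define polynomials recursively by
\[
h_s=\sum_{\ell\text{ label of }s}\ell\,h_\ell,\qquad h_\ell=\prod_{s'\in\Sigma(\ell)}h_{s'}.
\]
Induction from the leaves gives $t(v)=\prod_{s'\in\Sigma(v)}h_{s'}$. For $v\in s$ and an edge $v\to w$ with label $\ell$, we obtain $t(w)=h_\ell\prod_{s'\in\Sigma(v)\setminus\{s\}}h_{s'}$. The first factor depends only on $\ell$ and the second only on $v$. Hence the tree is balanced.
\end{proof}

\subsubsection{The inequality in Theorem~\ref{thm:loglinear}}
Define the potential
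\[
\Phi(v)=\sum_{K\text{ block of }v}d_{\partial_vK}\,\chi_K(A_v).
\]
It vanishes at the root, where $A_v=\RR$, and at the leaves, which have no blocks.

Consider an edge $v\to w$ and a block $K$ of $v$. Then $K$ is partitioned by $J=K\setminus F_w$ and the blocks $K_1,\ldots,K_n$ of $w$ inside $K$. By \eqref{eq:boundary} we have $d_{\partial_wK_l}\leq d_{\partial_vK}\,d_J$. So Lemma~\ref{lem:chi}(a) gives
\[
d_{\partial_vK}(d_J-1)+\sum_ld_{\partial_wK_l}\,\chi_{K_l}(A_w)\leq d_{\partial_vK}\,\chi_K(A_w).
\]
Summing over $K$, we find
\begin{equation}\label{eq:edge}
\gamma(w)+\Phi(w)\leq\sum_{K\text{ block of }v}d_{\partial_vK}\,\chi_K(A_w).
\end{equation}

Let $v\in s$, and use the notation of Lemma~\ref{lem:stage}. Each block $K$ of $v$ lies in $O$ or in $B$. The difference $\sum_j|A_{v_j}|\chi_K(A_{v_j})-|A_v|\chi_K(A_v)$ is zero if $K\subseteq O$, since the marginals on $K$ then agree. If $K\subseteq B$, it equals $|W_v|\Delta_K$, and $\partial_vK\subseteq N$. Hence \eqref{eq:edge} and Lemma~\ref{lem:chi}(b) give
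\begin{align*}
\sum_j|A_{v_j}|\bigl(\gamma(v_j)+\Phi(v_j)\bigr)-|A_v|\Phi(v)
&\leq|W_v|\,d_N\sum_{K\subseteq B}\Delta_K\\
&\leq(\kappa_s-1)\,d_B\,d_N\,|W_v|.
\end{align*}
Now sum over all inner vertices. On the left the potentials cancel, leaving $\sum_w|A_w|\gamma(w)$. By Lemma~\ref{lem:path} this equals $\sum_x\dim\PP_x$. On the right we use $\sum_{v\in s}|W_v|\leq d_O$ and $d_Bd_Nd_O=|\RR|$. With \eqref{eq:dim}, the result is
\begin{equation}\label{eq:total}
\sum_{x\in\RR}\tau(\HH_x)\leq\sum_{x\in\RR}\dim\PP_x\leq|\RR|\,\dim\MM(\TT).
\end{equation}

\subsubsection{The case of equality in Theorem~\ref{thm:loglinear}}
Suppose that equality holds throughout \eqref{eq:total}. Then it holds in every application of Lemma~\ref{lem:chi} above. Moreover, for each stage $s$ the sets $W_v$ cover $\RR_O$, so that
\begin{equation}\label{eq:full}
E_s=Y\times\{b\}\times\RR_O.
\end{equation}

We first note that a block $K'\subseteq O$ of $v\in s$ is also a block of each child $v_j$, with the same boundary and the same projection to $K'\cup\partial_vK'$. Indeed, suppose that $c\in\CC$ meets $A_v$ and that $D(c)$ meets $K'$. By Lemma~\ref{lem:stage}(ii), $D(c)\cap B=\emptyset$, so $c$ meets every $A_{v_j}$. Thus the edges at $K'$ do not change, and by Lemma~\ref{lem:stage}(i) neither does the projection.

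Call $v$ \emph{rectangular} if $A_v$, with its constant coordinates omitted, is the product of its projections to the blocks of $v$. We claim that every vertex is rectangular, and that at every inner vertex $B$ is a single block. We use the following observation: an additive function on a product of sets that takes at most two values depends on at most one factor. This holds because two nonconstant summands produce at least three values.

The root is rectangular. Let $v\in s$ be rectangular, so that $Y$ is a product over the blocks in $B$. By Lemma~\ref{lem:chi}(b) and the observation, each $Y_j$ is cut out of $Y$ by a condition on one block. The $Y_j$ are nonempty and disjoint, so this is the same block $K$ for all $j$.

Suppose that $B$ contains another block $K'$. For each $c\in\CC$ meeting $A_v$, the set $D(c)$ meets at most one block. So on $A_v$ the monomial $m_x$ is the product of a monomial $m'(x_{K'})$, which collects the contexts involving $K'$, and a monomial that does not depend on $x_{K'}$. The projection $Y'$ of $A_v$ to $K'$ is a direct factor of every $A_{v_j}$. Hence $\sum_{y\in Y'}m'(y)$ divides every $Z_{v_j}$, and therefore divides $g_v$. This sum involves indeterminates $\phi_{i,a}$ with $i\in K'\subseteq B$, contrary to the definition of $B$. Thus $B=K$.

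For $w=v_j$, the marginal $\mu_{A_w,K\cap F_w}$ is uniform on its support, so it takes at most two values. By Lemma~\ref{lem:chi}(a) and the observation, it depends on at most one block of $w$. Hence $Y_j$ is a product over the blocks of $w$ inside $K$. The other blocks are unchanged, so $w$ is rectangular. The claim follows by induction.

For a block $K$ of $v$, let $E(v,K)$ be the set of outcomes that agree on $K\cup\partial_vK$ with some point of $A_v$. Follow any path from $v$ to a leaf. The block $K$ and the set $E(v,K)$ stay unchanged until the path reaches a stage $s$ with $B=K$. This must happen, as leaves have no blocks. By \eqref{eq:full} we then have $E_s=E(v,K)$.

A stage is determined by the pair $(B,E_s)$. To see this, note that two distinct stages with the same pair would have the same set $Y$ and would occur on a common path. At the later one we would get $Y\subseteq Y_j\subsetneq Y$. So the stage found above depends only on $K$ and $E(v,K)$. Call it $s(v,K)$, and put
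\[
\Sigma(v)=\{s(v,K):K\text{ a block of }v\}.
\]
Distinct blocks give distinct stages. Passing from $v\in s$ to $v_j$ removes $s$ from this set and adds the stages of the blocks $K'$ of $v_j$ inside $B$. By Lemma~\ref{lem:stage}(ii), the edges of $\HH_{v_j}$ at $B$ come from those $c\in\CC_s$ that meet $Y_j\times\{b\}\times\RR_O$. So the blocks $K'$ and the sets $E(v_j,K')$ depend only on $s$ and $j$, that is, on the label of the edge. By Lemma~\ref{lem:pending}, $\TT$ is balanced.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:main}}
If $\ell$ is the label with index $a$ of a stage $s$ of $\ST$, let $c_\ell$ be the context $E_s\cap\{x_{k(s)}=a\}$. It consists of the outcomes whose path uses $\ell$.

(a) We first recall why a balanced model is log-linear \cite{DG20}. For a label $\lambda$ of $\TT$, let $n_\lambda(x)$ be the number of its occurrences on the path to $x$. Let $L\subseteq\R^\RR$ be spanned by the constants and the functions $n_\lambda$. Every $f\in\MM(\TT)$ has $\log f\in L$. Conversely, suppose that $f$ is proportional to $\prod_\lambda\beta_\lambda^{n_\lambda}$ with all $\beta_\lambda>0$. At a vertex $v$ with labels $\lambda_1,\ldots,\lambda_\kappa$, the vector $(f(A_{v_j}))_j$ is proportional to $(\beta_{\lambda_j}t(v_j))_j$, where $t$ is evaluated at $\beta$. Since $\TT$ is balanced, these vectors are proportional for all $v$ in one stage. So $f\in\MM(\TT)$. Thus $\MM(\TT)$ consists of all distributions $f$ with $\log f\in L$.

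As $\MM(\ST)\subseteq\MM(\TT)$, the space $L$ contains $\sum_\ell(\log\alpha_\ell)\one_{c_\ell}$ for all parameters $\alpha$ of $\ST$. Take a linear functional vanishing on $L$, and let $u_\ell$ be its value on $\one_{c_\ell}$. Then $\sum_\ell u_\ell\log\alpha_\ell=0$ for all $\alpha$. Let one $\alpha_\ell$ tend to zero while the others stay bounded away from zero. This gives $u_\ell=0$. Hence every $\one_{c_\ell}$ lies in $L$. So does the indicator of $\{x_k=a\}$, because this set is a disjoint union of contexts $c_\ell$.

Let $\CC$ consist of the $c_\ell$ and the one-variable contexts. We have shown that $\MM(\CC)\subseteq\MM(\TT)$. The sets $D(c_\ell)$ with $x\in c_\ell$ are the sets $\{k\}\cup\pa_{\GG_x}(k)$, so $\HH_x=\GG_x^m$. Now apply Theorem~\ref{thm:loglinear} and subtract \eqref{eq:csdim}.

(c) The implication $(2)\Rightarrow(3)$ is trivial, and $(3)\Rightarrow(1)$ follows from (a) and Lemma~\ref{lem:defect}. For $(1)\Rightarrow(2)$ we use Lemma~\ref{lem:pending}. Each $A_v$ is a context, whose variables are those read above $v$. For a vertex $v$, and for a label $\ell$ of a stage reading $k$, put
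\begin{align*}
\Sigma(v)&=\{s':A_v\subseteq E_{s'},\ k(s')\notin D(A_v)\},\\
\Sigma(\ell)&=\{s':c_\ell\subseteq E_{s'},\ k\in D(E_{s'})\}.
\end{align*}
Then $\Sigma(v)=\emptyset$ for leaves. Let $v\in s$, let $k=k(s)$, and let $v\to w$ have label $\ell$. Clearly $s\in\Sigma(v)\setminus\Sigma(w)$. The other stages in $\Sigma(v)$ do not read $k$, since their contexts meet $E_s$. So they belong to $\Sigma(w)$. It remains to show that $\Sigma(w)\setminus\Sigma(v)=\Sigma(\ell)$. Fix $x\in A_w$.

Let $s'\in\Sigma(w)\setminus\Sigma(v)$. Then $E_{s'}$ contains $A_w$ but not $A_v$, so $k\in D(E_{s'})\subseteq D(A_w)$. The set $D(E_{s'})$ is a parent set of $\GG_x$, and so it is complete by (1). Among its elements $k$ is read last. The others are therefore parents of $k$, which gives $D(E_{s'})\subseteq D(c_\ell)$. Both contexts contain $x$, so $c_\ell\subseteq E_{s'}$. Thus $s'\in\Sigma(\ell)$.

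Conversely, let $s'\in\Sigma(\ell)$. Then $A_w\subseteq c_\ell\subseteq E_{s'}$, and $k$ is a parent of $k(s')$ in $\GG_x$. So $k(s')$ is read after $k$, and $s'\in\Sigma(w)$. As $x_k$ is not constant on $A_v$, we have $s'\notin\Sigma(v)$. Hence $\ST$ is balanced.

(b) Part (a), applied to $\TT^\pi_\GG$, gives the lower bound $\tau(\GG^m)$. Let $\PP$ be an optimal triangulation of $\GG^m$. Each set $\{k\}\cup\pa_\GG(k)$ is complete in $\PP$, so $\MM(\GG)\subseteq\MM(\PP)$. By (c), the staged trees of $\PP$ are balanced.\hfill$\square$

\section{Consequences for graphical models}

It is classical that a minimal DAG whose model contains a given undirected graphical model is perfect \cite[Section 4.5]{KF09}. Theorem~\ref{thm:loglinear} gives a counterpart in which all staged trees compete and minimality is measured by dimension. Its proof also shows when the smallest model is unique.

\begin{corollary}\label{cor:undirected}
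Let $\HH$ be a graph on $[p]$.
\begin{enumerate}[(a)]
\item The least dimension of a staged tree model containing $\MM(\HH)$ is $\tau(\HH)$. Every staged tree attaining it is balanced.
\item Suppose that all optimal triangulations of $\HH$ have the same skeleton $\HH^*$. Then $\MM(\HH^*)$ is the only staged tree model of dimension $\tau(\HH)$ containing $\MM(\HH)$. If $\HH=\GG^m$, it is also the only balanced staged tree model of this dimension containing $\MM(\GG)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\CC$ consist of the contexts $c$ for which $D(c)$ is a node or an edge of $\HH$. Then $\MM(\CC)\subseteq\MM(\HH)$ and $\HH_x=\HH$ for all $x$, so Theorem~\ref{thm:loglinear} applies. An optimal triangulation attains the bound.

(b) Let $\TT$ be a tree as in either statement. Take $\CC$ as above in the first case, and as in the proof of Theorem~\ref{thm:main}(a) in the second. Equality holds in \eqref{eq:total}, so every $\PP_x$ has skeleton $\HH^*$. Fix a stage $s$. By Lemmas~\ref{lem:stage}(iii) and~\ref{lem:path}, $\HH^*$ has no edge between $B$ and $O$. Every $f\in\MM(\HH^*)$ therefore factors as $f_1(x_B,x_N)f_2(x_N,x_O)$, and
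\[
\frac{f(A_{v_j})}{f(A_v)}=\frac{\sum_{y\in Y_j}f_1(y,b)}{\sum_{y\in Y}f_1(y,b)}
\]
does not depend on $v\in s$. Thus $\MM(\HH^*)\subseteq\MM(\TT)$. These are staged tree models of the same dimension, so they have the same Zariski closure and are equal.
\end{proof}

Without the hypothesis in (b), a context-specific model can tie with the decomposable ones.

\begin{example}
Let $\HH$ consist of the cycle $1,2,3,4$ and a node $5$ adjacent to all the others, with binary variables. An optimal triangulation adds the chord $13$ or the chord $24$, and $\tau(\HH)=23$. Form a CStree that reads $X_5$ first. It continues with a triangulation of the cycle by the chord $13$ when $x_5=1$, and by the chord $24$ when $x_5=2$, using separate labels in the two branches. Its model contains $\MM(\HH)$ and has dimension $1+11+11=23$. It differs from both optimal decomposable models, since it allows an interaction along each chord.
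\end{example}

Duarte and Solus \cite[Section 5]{DS23} asked whether treewidth extends to balanced staged trees. For DAG models, allowing balanced trees in place of chordal graphs leaves the required number of parameters unchanged. This remains true when only one generic distribution has to be represented.

\begin{corollary}\label{cor:treewidth}
For almost every choice of the conditional probabilities of a DAG $\GG$, the least dimension of a balanced staged tree model containing the resulting distribution is $\tau(\GG^m)$. If all $d_i$ equal $d$ and $\GG^m$ has treewidth $\omega$, then this dimension lies between $d^{\omega+1}-1$ and $p(d-1)d^\omega$.
\end{corollary}

\begin{proof}
There are finitely many staged tree models on $\RR$. If one of them does not contain $\MM(\GG)$, then the parameters mapping into it satisfy a nontrivial polynomial equation, and so form a null set. The first statement now follows from Theorem~\ref{thm:main}(b). Every triangulation of $\GG^m$ has a complete set of size $\omega+1$, which contributes $d^{\omega+1}-1$ to \eqref{eq:faces} through its nonempty subsets. Some triangulation has at most $\omega$ parents per node, which gives the upper bound.
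\end{proof}

For instance, direct the $n\times n$ grid rightwards and downwards, with $n\geq2$ and binary variables. The DAG model lies in a log-linear model of dimension at most $7n^2$, since each node has at most two parents. The grid has treewidth $n$, so every balanced staged tree model containing the DAG model has dimension at least $2^{n+1}-1$.

\section{Future Directions in Statistics}

The bound in Theorem~\ref{thm:main}(a) is exact for DAGs and for balanced CStrees. It is not exact for every CStree: in Example~\ref{ex:small} its value is $1/2$. The local DAGs are triangulated independently in the bound, whereas a single staged tree has to coordinate these choices across outcomes. Determining the cost of this coordination would give the exact size of the smallest balanced model containing any CStree model.

Two further questions arise from Corollaries~\ref{cor:undirected} and~\ref{cor:treewidth}. Are the smallest staged trees containing $\MM(\CC)$ balanced even when the inequality in Theorem~\ref{thm:loglinear} is strict? And how many parameters can be saved when a balanced model only has to approximate the given distributions in Kullback--Leibler divergence? The second question is the relevant one for model selection from finite samples.

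\end{document}
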